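\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{paralist}
\usepackage{xspace}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}

\newcommand{\pb}{{\sc MSE}\xspace}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\mainmatter

\title{An efficient approximation scheme\\for egalitarian colocation with arbitrary side effects,\\and a matching ETH lower bound for many types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An efficient approximation scheme for colocation with side effects}
\institute{}
\maketitle

\begin{abstract}
Tasks that share a machine in a data center slow each other down. In the side-effects model of Pascual and Rzadca, each of $n$ tasks has a size and one of $T$ types, and a matrix $\alpha$ specifies how the load of one type affects the cost of another. For minimizing the maximum cost, they gave a PTAS whose running time, for $\alpha_{t,t}=1$, is $n^{O(T^3\alpha_{\max}^2/\varepsilon^2)}$.

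We remove $T$ and $\varepsilon$ from the exponent of $n$, and we remove the dependence on $\alpha$ altogether. For arbitrary nonnegative coefficients and $\varepsilon\le1/2$, we compute a $(1+\varepsilon)$-approximate allocation deterministically with
\[
2^{O((T/\varepsilon)\log(1/\varepsilon)\log(T/\varepsilon))}+O(n\log n)
\]
arithmetic operations. Under the Exponential Time Hypothesis (ETH), this exponent is optimal up to a constant factor, both logarithms included, when $1/\varepsilon$ is an integer between $12$ and $T^{1/7}$ that is constant or grows regularly with $T$. In particular, under ETH the best dependence on the number of types for a small fixed $\varepsilon$ is $2^{\Theta(T\log T)}$.
\end{abstract}

\section{Introduction}

A data center runs many tasks on each physical machine. These tasks compete for caches, memory bandwidth and other hardware, and the damage depends on which kinds of tasks meet. A resource manager must therefore choose both how much load a machine gets and how this load is composed.

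The side-effects model of Pascual and Rzadca~\cite{PR15,PR17} captures this choice. A task has a size and a type. A unit of load of type $t'$ adds $\alpha_{t',t}$ to the cost of each task of type $t$ on the same machine. The egalitarian problem, called \pb, is to allocate $n$ tasks of $T$ types to $m$ identical machines so that the largest cost is minimal. With one type it is the makespan problem $P||C_{\max}$.

When $T$ is unbounded, \pb has no polynomial-time constant-factor approximation unless $\mathrm{P}=\mathrm{NP}$~\cite{PR17}. The main positive result of~\cite{PR17} is a PTAS for constant $T$ and constant coefficients. It reaches the ratio $1+1/k$ in time $O(n^{T(\gamma k)^2})$, where $\gamma=T\alpha_{\max}(2+1/\min_t\alpha_{t,t})$. The coefficients enter because one threshold separates long tasks from short ones on all machines. For general coefficients, a task can be negligible on one machine and determine the cost of another.

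We obtain three results.
\begin{inparaenum}[(1)]
\item Under ETH, a $(1+\varepsilon)$-approximation needs an exponent $\Omega((T/\varepsilon)\log(1/\varepsilon)\log T)$ when $12\le1/\varepsilon\le T^{1/7}$ and $1/\varepsilon$ is a regular integer function of $T$ (Section~\ref{sec:hardness}, Proposition~\ref{prop:lower}).
\item For arbitrary nonnegative coefficients, there is a PTAS running in time $(n+T/\varepsilon)^{O((T/\varepsilon)\log(1/\varepsilon))}$ (Section~\ref{sec:ptas}).
\item Our main result is that this PTAS need only be applied to instances of size polynomial in $T$, $1/\varepsilon$ and $\log n$. This gives the running time $2^{O((T/\varepsilon)\log(1/\varepsilon)\log(T/\varepsilon))}+O(n\log n)$, which matches the lower bound in its range (Section~\ref{sec:eptas}, Proposition~\ref{prop:main}).
\end{inparaenum}
Both algorithms also handle nonlinear costs, provided that these are monotone and grow at most linearly when the loads are scaled.

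\section{The Model and Its Cost Function}\label{sec:model}

There are $n\ge2$ tasks and $m\le n$ identical machines. Task $i$ has size $p_i>0$ and type $t_i\in[T]=\{1,\dots,T\}$. An \emph{allocation} assigns each task to a machine. The \emph{load vector} $L$ of a machine lists, for each type $t$, the total size $L_t$ of its tasks of that type. The coefficients $\alpha_{t',t}\ge0$ are part of the input and need not be symmetric. The largest cost of a task on the machine is
\[
f(L)=\max_{t:\,L_t>0}\ \sum_{t'}\alpha_{t',t}L_{t'},\qquad f(0)=0 .
\]
The cost of an allocation is the maximum of $f$ over the machines. \pb asks for an allocation of minimum cost $\OPT$.

The function $f$ is in general neither convex nor continuous, because absent types pay nothing. Apart from $f(0)=0$, our algorithms use only the following property:
\begin{equation}\label{eq:mono}
L\le\lambda L' \text{ and } \lambda\ge1\quad\Longrightarrow\quad f(L)\le\lambda f(L').
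\end{equation}
It holds because every type present in $L$ is present in $L'$.

Vectors are compared coordinatewise, logarithms are binary, and $0<\varepsilon\le1/2$. All hidden constants are absolute. Running times of our algorithms count arithmetic operations, comparisons and evaluations of $f$. For \pb, all numbers used have length polynomial in the input length and $1/\varepsilon$.

\section{Hardness of \pb in Terms of $T$ and $\varepsilon$}\label{sec:hardness}

ETH states that, for some $c>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{c\nu})$~\cite{IPZ}. Call an integer function $k(T)$ \emph{regular} if it is nondecreasing, computable in time polynomial in $T$, and satisfies $k(T+1)\le2k(T)$. Constants and $\lfloor T^{1/7}\rfloor$ are examples.

\begin{proposition}\label{prop:lower}
Assume ETH. There is $\delta>0$ such that the following holds for every regular $k=k(T)$ with $12\le k\le T^{1/7}$ for large $T$. No algorithm approximates \pb within $1+1/k$ in time $2^{\delta Tk\log k\log T}$ times a polynomial in the input length, even if $\alpha_{t,t}=1$ for all $t$ and all coefficients are at most $k$.
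\end{proposition}

We use two known facts. The first concerns {\sc 3-Dimensional Matching} (3DM) with $N$ elements on each of the three sides and each element in at most three triples. Under ETH it has no $O(2^{\delta_0N})$ algorithm, for some $\delta_0>0$. We recall why. By sparsification~\cite{IPZ}, it suffices to consider formulas with $O(\nu)$ clauses. Take the variable and clause gadgets of~\cite{GJ}, with two triples in a variable's gadget per occurrence of that variable. This gives $O(\nu)$ triples, and each element of the first side lies in at most two of them. The formula is satisfiable if and only if some disjoint triples cover the other two sides. Now take three copies with the sides rotated cyclically, and join the three copies of each first-side element by a new triple (cf.~\cite{Kann}).

The second fact is~\cite[Lemma~7]{KPW}. For every $P$, one can compute in polynomial time a $0/1$ matrix $H$ with $P$ columns and $D=O(P/\log P)$ rows such that
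\begin{equation}\label{eq:detect}
x\in\mathbb{Z}_{\ge0}^P \text{ and } Hx=H\mathbf{1}\quad\Longrightarrow\quad x=\mathbf{1}.
\end{equation}
By appending the complement of each row, we may assume that every column has exactly $D/2$ ones.

\begin{proof}[of Proposition~\ref{prop:lower}]
Take a 3DM instance as above with $N$ large, and an integer $k$ with $12\le k\le N^{1/7}$. Let $\kappa$ be the largest power of two not exceeding $k/6$, and put
\[
U=\kappa^2,\qquad S=\{2^aj:\ \kappa\le j<2\kappa,\ 0\le a<\log\kappa\},\qquad P=\lceil N^{1/50}\rceil ,
\]
where $a$ and $j$ are integers. Then $|S|=\Theta(k\log k)$ and $S\subseteq[\kappa,U)$. Distinct members of $S$ differ by a factor greater than $1+3/k$, and $3U/k<\kappa$.

Add isolated triples until each side has $N'=G|S|P\le2N$ elements, for an integer $G$. Identify each side with $[G]\times S\times[P]$, so that an element $(g,s,i)$ has a \emph{group} $g$, a \emph{size} $s$ and a \emph{position} $i$. The number $m$ of machines is the number of triples. We may assume $m\ge N'$.

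Call two triples adjacent if they have the same group on some side. This graph has degree at most $9|S|P$. Color it greedily with $O((|S|P)^2)$ colors so that distinct triples at distance at most two get different colors. The \emph{label} of a triple consists of its color, its three sizes $s_1,s_2,s_3$ and its three positions $i_1,i_2,i_3$.

\smallskip\noindent\emph{Tasks.}
The following \emph{control} tasks all have size $2U$. Throughout, $h\in[3]$ denotes a side and $r\in[D]$ a row of $H$.
\begin{itemize}
\item For each triple there is one \emph{label task}, whose type is the label of the triple.
\item There are $m-N'$ \emph{blockers}, all of one type.
\item For each $h$ and $g$ there are $|S|P$ \emph{group tasks} of type $\mathsf{grp}(h,g)$.
\item For each $h$, $r$ and $s$ there are $GP$ \emph{gauges} of type $\mathsf{gau}(h,r,s)$.
\end{itemize}
In addition, for each $h,g,r$ there is a \emph{payload} type $\mathsf{pay}(h,g,r)$. It has $(H\mathbf{1})_r$ tasks of each size $s\in S$.

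\smallskip\noindent\emph{Coefficients.}
Put $\alpha_{t,t}=1$. We make a control type $t'$ \emph{conflict} with another type $t$ by putting $\alpha_{t',t}=2$. The conflicts are:
\begin{enumerate}
\item any two labels, any two group types with the same $h$, and any two gauge types with the same $(h,r)$;
\item the blocker type and every other type that is not a label;
\item a label and $\mathsf{grp}(h,g)$, unless some triple has both this label and this group; likewise $\mathsf{grp}(h,g)$ and $\mathsf{grp}(h',g')$ for $h\ne h'$, unless some triple has both groups;
\item a label and $\mathsf{gau}(h,r,s)$, unless $s=s_h$;
\item a label and $\mathsf{pay}(h,g,r)$ if $H_{r,i_h}=0$; also $\mathsf{grp}(h,g')$ and $\mathsf{pay}(h,g,r)$ if $g'\ne g$.
\end{enumerate}
The coefficient of $\mathsf{pay}(h,g,r)$ on $\mathsf{gau}(h,r,s)$ is $U/s\le k$. All remaining coefficients are zero. We claim that a perfect matching gives cost at most $3U$, and that cost at most $3U(1+1/k)$ gives a perfect matching.

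\smallskip\noindent\emph{From a matching to an allocation.}
For each triple $((g_h,s_h,i_h))_{h\in[3]}$ of the matching, put on one machine its label task, its three group tasks, and one gauge $\mathsf{gau}(h,r,s_h)$ for each $(h,r)$. Whenever $H_{r,i_h}=1$, add a task of type $\mathsf{pay}(h,g_h,r)$ and size $s_h$. Each remaining label task shares a machine with one blocker. This places every task and creates no conflict. A gauge pays at most $2U+U$, and every other task pays at most $2U$.

\smallskip\noindent\emph{From an allocation to a matching.}
Suppose the cost is at most $3U(1+1/k)<4U$. Then no machine has two conflicting types or two control tasks of the same type. Hence every machine has exactly one label task, and $m-N'$ machines have just a label task and a blocker. Each of the other $N'$ machines, which we call \emph{active}, has exactly one group task for each $h$ and exactly one gauge for each $(h,r)$.

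Consider an active machine with groups $g_1,g_2,g_3$. By the third rule, for each $h$ some triple $\tau_h$ has the machine's label and the group $g_h$ on side $h$. Some triple has both $g_1$ and $g_2$, so $\tau_1$ and $\tau_2$ are at distance at most two. They have the same color, so $\tau_1=\tau_2$. Similarly $\tau_1=\tau_3$. Thus each active machine represents a triple $((g_h,s_h,i_h))_{h\in[3]}$ of the instance.

Fix a side $h$. On this side an active machine offers $D/2$ \emph{places} of size $s_h$, one for each $r$ with $H_{r,i_h}=1$. Place $r$ accepts only the type $\mathsf{pay}(h,g_h,r)$, and the gauge limits its content to $(1+3/k)s_h$. By the fourth rule, exactly $GP$ active machines have $s_h=s$. So there are $GPD/2$ places of size $s$, which is also the number of payload tasks of size $s$ on side $h$.

We show by downward induction on $s$ that each place of size $s$ holds exactly one task, and that this task has size $s$. A task of size $s$ does not fit in a smaller place. By induction it is not in a larger one. Two such tasks do not fit in a place of size $s$, so each of these places gets exactly one. The space left is at most $3s/k<\kappa$ and admits no further task.

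Now fix $g$ and $s$, and let $x_i$ count the active machines whose element on side $h$ is $(g,s,i)$. Counting the tasks of type $\mathsf{pay}(h,g,r)$ and size $s$ gives $(Hx)_r=(H\mathbf{1})_r$ for every $r$. By~\eqref{eq:detect}, $x=\mathbf{1}$. So the active machines form a perfect matching.

\smallskip\noindent\emph{The number of types.}
There are $O(GD)=O(N/(|S|\log N))$ group and payload types, and $O((|S|P)^5)$ other types. Since $|S|^6P^5\log N=o(N)$, the total is at most $cN/(k\log k\log N)$ for an absolute constant $c$.

Given the function $k(\cdot)$, choose the least $T$ with $Tk(T)\log k(T)\log N\ge cN$. For large $N$, this $T$ is large and at most $N$, so $k=k(T)$ lies in $[12,N^{1/7}]$. By minimality and regularity, $Tk\log k\log T\le8cN$. Build the instance, and pad it to $T$ types with unit tasks that interact with nothing. This takes time polynomial in $N$. The supposed algorithm would then decide 3DM in time $2^{8c\delta N}N^{O(1)}$, which contradicts ETH if $8c\delta<\delta_0$.
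\qed
\end{proof}

\section{Approximation for Arbitrary Coefficients}\label{sec:approx}

Let $q$ be an integer above a sufficiently large constant. We obtain the ratio $1+O(1/q)$, so that $q=\Theta(1/\varepsilon)$ gives the ratio $1+\varepsilon$. Every rounding step increases the load of each type on each machine by a factor of at most $1+O(1/q)$. By~\eqref{eq:mono}, the cost then increases by at most the same factor, whatever the coefficients are.

\subsection{Rounding sizes and counts}\label{sec:tools}

Let $\Gamma=\{(1+1/q)^j:j=0,1,\dots\}$. An instance with at most $N$ tasks is \emph{preprocessed} as follows. Rescale each type so that its largest task has size $qN$, and rescale the corresponding argument of $f$. This preserves~\eqref{eq:mono}. Set aside the tasks smaller than $1$; at the end they join the largest task of their type. Round the other sizes up to $\Gamma$. This loses a factor of at most $(1+1/q)^2$, and all sizes now lie in $\Gamma\cap[1,2qN]$. In the proofs below, $\OPT$ refers to the preprocessed instance.

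Small items are packed by a standard greedy argument. For $0<\eta<1$, we say that some items \emph{$\eta$-fit} into some bins if, for every $p>0$, the total size of the items of size at least $p$ is at most $1-\eta$ times the total capacity of the bins of capacity at least $p/\eta$. This holds whenever the items can be distributed, even fractionally, so that a bin of capacity $c$ gets only items of size at most $\eta c$ and load at most $(1-\eta)c$.

\begin{lemma}\label{lem:fit}
Items that $\eta$-fit into bins can be packed into them greedily.
\end{lemma}
\begin{proof}
Take the items and the bins in nonincreasing order. Fill the current bin, of capacity $c$, until its load reaches $(1-\eta)c$, and then close it. When an item of size $p$ is next, all packed items have size at least $p$. By the condition for $p$, some bin of capacity at least $p/\eta$ is not yet closed. So the current bin has $\eta c\ge p$, and the item fits.
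\qed
\end{proof}

Our main tool rounds the \emph{numbers} of items. An item can carry a few items of every much smaller size at little cost. So if some size occurs $2^b$ times, the lowest $b+1$ binary digits of the counts of all much smaller sizes hardly matter.

A \emph{histogram} is a finitely supported function $y:\Gamma\to\mathbb{Z}_{\ge0}$, which we view as a multiset of items of one type. For an integer $b\ge0$, let $\theta_b$ be the largest $s$ with $y(s)\ge2^b$, or $0$ if there is none. For $s\in\Gamma$ put
\[
a(s)=\min\{b\ge0:\theta_b<q^2s\},\qquad \sigma(s)=2^{a(s)}-1 .
\]
Let $y^-(s)$ be $y(s)$ rounded down to a multiple of $2^{a(s)}$, and let $y^+=y^-+\sigma$. Thus $y^-\le y\le y^+$. We call $y$ \emph{reduced} if $y=y^-$. Let $w=O(q\log q)$ be the largest number of points of $\Gamma$ in an interval $(\theta/q^2,\theta]$.

\begin{lemma}\label{lem:hist}
\begin{compactenum}[(a)]
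\item The histograms $y$ and $y^-$ have the same values $\theta_b$. Hence $y^-$ is reduced and $(y^-)^+=y^+$.
\item For each $b$, at most $w$ sizes $s$ satisfy $2^{a(s)}\le2^b\le y(s)$.
\item Let $u\ge y^-/2$ be a histogram. One can attach $\sigma(s)$ new items of each size $s$ to the items of $u$ so that an item of size $p$ receives only smaller items, of total size at most $6p/q$.
\item Let $Y\ge2$. The reduced histograms with entries at most $Y$ and support in a given interval $[s_0,Ys_0]$ can be listed in time $Y^{O(q\log q)}$.
\end{compactenum}
\end{lemma}
\begin{proof}
(a) If $s=\theta_b>0$, then $a(s)\le b$. So $y(s)\ge2^b$ implies $y^-(s)\ge2^b$.

(b) The two inequalities give $\theta_b/q^2<s\le\theta_b$.

(c) Let $a(s)\ge1$ and $b=a(s)-1$. Then $\theta_b\ge q^2s$ and $u(\theta_b)\ge2^{b-1}\ge\sigma(s)/4$. Attach at most four new items of size $s$ to each item of size $\theta_b$. An item of size $p$ receives at most four items of each size up to $p/q^2$. Their total size is at most $4(q+1)p/q^2\le6p/q$.

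(d) The sequence $\theta_0\ge\dots\ge\theta_{\lfloor\log Y\rfloor}$ takes its values among $O(q\log Y)$ numbers, so there are $2^{O(q\log Y)}$ such sequences. Given the sequence, digit $b$ of $y(s)$ can be nonzero only for the at most $w$ sizes in $(\theta_b/q^2,\theta_b]$. This leaves at most $2^{w(\log Y+1)}$ candidates to test.
\qed
\end{proof}

\subsection{A PTAS}\label{sec:ptas}

Let $N\ge Tq$ be an upper bound on the numbers of tasks and machines. Algorithm~\ref{alg:ptas} places \emph{slots} on the machines and then fills them with tasks. A slot has a type and a size in $\Gamma$, and it counts towards the load like a task.

\begin{algorithm}[t]
\small
preprocess the instance\;
\ForEach{tuple $x=(x_1,\dots,x_T)$ of reduced histograms with sizes and entries at most $N^4$}{
 \If{each $x_t^+$ accommodates the tasks of type $t$}{
  place slots $u\ge Q$ on $m$ machines by the dynamic program~\eqref{eq:dp}\;
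 }
}
keep the cheapest placement found\;
add $2\sigma$ slots of each type by applying Lemma~\ref{lem:hist}(c) twice\;
pack the tasks into the slots and undo the preprocessing\;
\caption{A PTAS for arbitrary coefficients}\label{alg:ptas}
\end{algorithm}

Let $J_t$ be the histogram of the tasks of type $t$. A histogram $y$ of slots \emph{accommodates} $J_t$ if, for some histogram $h\le\min(y,J_t)$, the items $J_t-h$ $(1/q)$-fit into the bins $y-h$. The tasks can then be packed: those in $h$ take slots of their own size, and Lemma~\ref{lem:fit} handles the rest. The property is preserved when $y$ increases. To test it, it suffices to try $h=\min(y,J_t)$, because deleting an item and a bin of equal size preserves $\eta$-fitting.

It remains to distribute a guessed tuple $x$ of slots over the machines. We split the machines recursively into two parts. A count that is large compared with the precision we need is split almost evenly by a random partition, so the dynamic program does not record it.

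A \emph{row} is a pair $k=(t,s)$ with $x_k=x_t(s)>0$. Write $a_k$ and $\sigma_k$ for the values $a(s)$ and $\sigma(s)$ of $x_t$. Let $e_k\ge1$ be the number of integers $b$ with $2^{a_k}\le2^b\le x_k$. The nonzero binary digits of $x_k$ lie in these positions, and $x_k<2^{a_k+e_k}$. By Lemma~\ref{lem:hist}(b), the rows of any one type satisfy
\begin{equation}\label{eq:digits}
\sum_k e_k=O(w\log N),\qquad \sum_{k:\,x_k\le Y}x_k\le2wY\quad\text{for all }Y>0 .
\end{equation}
Put
\[
\Delta=2q^2,\qquad \beta=\lceil30\Delta\ln N\rceil,\qquad \bar d=\lceil4\log N\rceil,\qquad Q_k=(1-2^{-e_k})x_k .
\]
Row $k$ is \emph{frozen} at depth $d\in\{0,\dots,\bar d\}$ if $x_k\ge2^d4^{e_k}\beta$, and \emph{free} otherwise. All rows are free at depth $\bar d$. A \emph{state} of depth $d$ is a vector $v$ with $v_k=Q_k/2^d$ in the frozen rows and $v_k\in\mathbb{Z}_{\ge0}$ in the free rows, such that
\begin{equation}\label{eq:state}
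\sum_{\text{free rows $k$ of type $t$}}8^{-e_k}v_k\le4w\beta\qquad\text{for every type }t .
\end{equation}

We compute a value $\Phi_d(v,j)$ for each state $v$ of depth $d$ and each number $j\le m$ of machines. At depth $\bar d$, the value $\Phi_{\bar d}(v,1)$ is the cost of one machine holding the slots $v$. Also $\Phi_{\bar d}(0,0)=0$, and all other values are infinite. For $d<\bar d$,
\begin{equation}\label{eq:dp}
\Phi_d(v,j)=\min_{v'+v''\ge v,\ j'+j''=j}\ \max\{\Phi_{d+1}(v',j'),\,\Phi_{d+1}(v'',j'')\},
\end{equation}
where $v'$ and $v''$ are states of depth $d+1$. By induction, a finite value $\Phi_d(v,j)$ is the cost of a placement of at least $v$ slots on $j$ machines. The result for $x$ is the placement attaining the least $\Phi_0(v,m)$ over the states $v\ge Q$, if this value is finite.

\begin{proposition}\label{prop:ptas}
Algorithm~\ref{alg:ptas} is a $(1+O(1/q))$-approximation.
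\end{proposition}
\begin{proof}
We first check the last two steps. The placed slots form an integer vector $u\ge Q$. Hence $u\ge x/2$ and $x_k-u_k\le2^{-e_k}x_k<2^{a_k}$, which gives $u_k\ge x_k-\sigma_k$. So Lemma~\ref{lem:hist}(c) applies, and after adding $2\sigma$ slots we have at least $x^+$ slots. Loads grow by a factor of at most $1+12/q$, and the tasks can be packed. It remains to show that some $x$ gives a placement of cost $(1+O(1/q))\OPT$.

Consider a machine in an optimal allocation, and a type with load $L>0$ on it. Give each task larger than $L/q^2$ a slot of its own size. Suppose that the other tasks have total size $V>0$. Let $c$ be $L/q$ rounded up to $\Gamma$, and add $\lceil V/((1-1/q)c)\rceil$ slots of size $c$. These tasks have size at most $c/q$, so they $(1/q)$-fit into the added slots. The machine now has at most $q^2+2q+1\le\Delta$ slots of this type, of total size $(1+O(1/q))L$.

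Let $y_t$ be the histogram of all slots of type $t$. It accommodates $J_t$, its sizes are at most $2qN^2\le N^4$, and its entries are at most $\Delta N\le N^4$. Put $x_t=y_t^-$. Since $x_t^+\ge y_t$, the algorithm runs the dynamic program for $x$. Delete slots from the machines until exactly $x$ remain.

Send these $m$ machines independently to uniformly random leaves of a complete binary tree of depth $\bar d$. With probability at least $1-N^{-2}$, no leaf gets two machines. For a node of depth $d$, let $X_k$ be the number of slots of row $k$ below it, so that $\mathbb{E}X_k=x_k/2^d$. We use the Chernoff bounds for a sum $X$ of independent variables with values in $[0,\Delta]$:
\[
\Pr[X<(1-\xi)\mathbb{E}X]\le e^{-\xi^2\mathbb{E}X/(2\Delta)},\qquad
\Pr[X>2\mu]\le e^{-\mu/(3\Delta)}\ \text{ for }\mu\ge\mathbb{E}X .
\]
If row $k$ is frozen, the first bound with $\xi=2^{-e_k}$ gives $\Pr[X_k<Q_k/2^d]\le N^{-15}$. Next, group the free rows of one type by the value of $e_k$. By~\eqref{eq:digits},
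\[
\mathbb{E}\sum_{k\text{ free}}8^{-e_k}X_k\le2^{-d}\sum_{j\ge1}8^{-j}\cdot2w\cdot2^d4^j\beta=2w\beta .
\]
A machine contributes at most $\Delta$ to this sum, so the sum exceeds $4w\beta$ with probability at most $N^{-15}$. There are $O(N^4)$ nodes and $O(Tq\log N)$ rows and types. Hence in some outcome none of these bad events occurs.

Fix such an outcome. Give each node the vector $v$ equal to $X_k$ in its free rows and to $Q_k/2^d$ in its frozen rows. This is a state, and $v\le X$. At the root, $v\ge Q$. Let $v'$ and $v''$ be the states of the children of a node. If row $k$ is free in the children, then $v_k'+v_k''=X_k\ge v_k$. Otherwise it is also frozen in the parent, and $v_k'+v_k''=v_k$. So these states are admissible in~\eqref{eq:dp}, and the value at the root is at most the cost of the worst machine.
\qed
\end{proof}

\begin{proposition}\label{prop:ptastime}
Algorithm~\ref{alg:ptas} runs in time $N^{O(Tq\log q)}$.
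\end{proposition}
\begin{proof}
Lemma~\ref{lem:hist}(d) lists the tuples $x$ within this time. It remains to count the states of a given depth. Fix a type, and let $K=\Theta(q\log N)$ bound its number of rows. Divide each free entry $v_k$ by $8^{e_k}$ with remainder. By~\eqref{eq:digits}, there are at most $\prod_k8^{e_k}=N^{O(w)}$ choices for the remainders. By~\eqref{eq:state}, the quotients sum to at most $4w\beta$. The number of choices for them is therefore at most
\[
\binom{4w\beta+K}{K}\le\bigl(e(1+4w\beta/K)\bigr)^K=q^{O(K)}=N^{O(q\log q)} .
\]
Multiplying over the types gives $N^{O(Tq\log q)}$ states. The dynamic program takes time polynomial in this number.
\qed
\end{proof}

\subsection{An EPTAS}\label{sec:eptas}

We now assemble a nearly optimal allocation from a few small \emph{blocks}, where block $i$ is repeated $B^i$ times. Algorithm~\ref{alg:ptas} evaluates the blocks. A path computation then selects them, checking digit by digit in base $B$ that all tasks are covered (Algorithm~\ref{alg:eptas}).

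\begin{algorithm}[t]
\small
preprocess the instance\;
list the valid standard blocks and compute their costs by Algorithm~\ref{alg:ptas}\;
build the carry graph\;
find a path from layer $0$ to layer $I$ that minimizes the largest arc cost\;
turn its plan into an allocation by Lemma~\ref{lem:plan} and undo the preprocessing\;
\caption{An EPTAS for arbitrary coefficients}\label{alg:eptas}
\end{algorithm}

Preprocess the instance with $N=n$. For a sufficiently large constant $c_0$, put
\[
R=\lceil c_0Tq\log(qn)\rceil,\quad \Lambda=R^2,\quad B=\Lambda^4,\quad M=\Lambda^7,\quad I=\lfloor\log_Bn\rfloor+1 .
\]
A machine may hold very many small tasks. To keep the blocks small, we wrap such tasks in \emph{packets}. A packet has a type and a size $\Lambda^a\le4qn^2$, where $a\ge1$ is an integer. It serves as a bin for smaller tasks and packets of its type, and it is itself placed like a task. We call tasks and packets \emph{items}.

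In this subsection, each type has a \emph{task row} for every size in $\Gamma\cap[1,2qn]$ and a \emph{packet row} for every packet size. There are at most $R$ rows in total. The vector $J$ gives the number of tasks in each task row and is zero in the packet rows.

A \emph{block} consists of a number $\mu$ of machines and three nonnegative integer vectors indexed by the rows. The vector $r$ counts the items placed directly on these machines. The vector $z$ counts the packets that the block creates, and is zero in the task rows. The vector $g$ counts the items placed in these packets. The block is \emph{valid} if, for each type, the items $g$ $(1/\Lambda)$-fit into the bins $z$. Its \emph{yield} is $\ell=r+g-z$. A packet may be created in one block and placed in another.

A \emph{standard} block has $\mu\le\Lambda B$ and specifies a \emph{top} $\tau$ for each type. The top is $0$ or the size of a row. The rows of that type must satisfy the following conditions.
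\begin{itemize}
\item In the rows of size above $\tau$, we have $r=g=z=0$.
\item In the \emph{low} rows, those of size below $\tau/\Lambda^{10}$, we have $z=0$. Moreover, either $(r,g)=(2M,0)$ in all of them, or $(r,g)=(0,2M)$ in all of them.
\item The remaining rows form the \emph{window}. In its packet rows, $r,g,z\le M$. In its task rows, each of $r$ and $g$ agrees with $y^+$ for some histogram $y$ that is supported in the window and has entries at most $M$.
\end{itemize}
A window has at most $11$ packet rows and $O(q\log\Lambda)$ task rows. By Lemma~\ref{lem:hist}(a) and~(d), the standard blocks can be listed in time $\Lambda^{O(Tq\log q)}$. If $y\le M$ then $\sigma\le2M$, so the entries of $r$ and $g$ are at most $3M$. Hence $\|\ell\|_\infty\le6M$, and $r$ has at most $\Lambda^9$ items.

To define the \emph{cost} of a standard block, treat the items $r$ as tasks and allocate them to $\mu$ machines by Algorithm~\ref{alg:ptas} with $N=\Lambda^9$. The cost of the block is the cost of this allocation. It is $0$ if $r=0$, and infinite if $r\ne0$ and $\mu=0$. A \emph{plan} is a sequence of valid standard blocks, indexed by $i=0,\dots,I-1$, such that
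\begin{equation}\label{eq:plan}
\sum_iB^i\ell_i\ge J,\qquad\sum_iB^i\mu_i\le m .
\end{equation}
Its cost is the largest cost of its blocks.

\begin{lemma}\label{lem:plan}
A plan of finite cost can be turned into an allocation of at most the same cost in time $\Lambda^{O(1)}+O(n\log n)$, given the allocations computed for its blocks.
\end{lemma}
\begin{proof}
In each block, pack $g$ into $z$ by Lemma~\ref{lem:fit}. Take $B^i$ copies of block $i$, and regard each item of $r$ or $g$ in each copy as a place for one item of its row. By~\eqref{eq:plan}, we use at most $m$ machines. Each task row has at least as many places as tasks, and each packet row has at least as many places as created packets.

Go through the rows by increasing size, and assign the tasks and the nonempty packets to distinct places. A packet contains only smaller items, so every task ends up on a machine. No packet is overfilled, so by~\eqref{eq:mono} the cost is at most that of the plan. We keep the copies implicit and generate places only when they are needed. Each task lies in $O(\log n)$ nested packets, so $O(n\log n)$ places are used.
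\qed
\end{proof}

To find a good plan we use a theorem of Eisenbrand and Shmonin~\cite{ES}. If a vector is a nonnegative integer combination of vectors in $\mathbb{Z}^d$ whose entries have absolute value at most $A$, then it is such a combination of at most $2d\log(4dA)$ of them.

\begin{lemma}\label{lem:structure}
There is a plan of cost at most $(1+O(1/q))\OPT$ in which $\sum_iB^i\mu_i=m$ and the top of each type is nonincreasing in $i$.
\end{lemma}
\begin{proof}
\emph{Forming packets.}
Start from an optimal allocation, and repeat the following while some machine directly holds at least $\Lambda^2$ items of one row. Let $s$ be their size, and let $c$ be the power of $\Lambda$ in $[\Lambda s,\Lambda^2s)$. Replace $\lfloor(1-\eta)c/s\rfloor$ of these items by a packet of size $c$ that contains them. Here $\eta=7/q$ if the items are tasks, and $\eta=2/\Lambda$ if they are packets. Each step decreases the number of items held directly, so there are at most $n$ steps.

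The content of a new packet has size at least $(1-\eta-1/\Lambda)c$. By induction, the tasks nested in a packet of size $\Lambda^a$ have total size at least
\[
(1-8/q)(1-3/\Lambda)^a\Lambda^a\ \ge\ 2^{a-1}.
\]
This total is at most $2qn^2$. So $a\le\log(4qn^2)\le R$, and $(1-3/\Lambda)^a\ge1-3/R\ge1-3/q$. Thus a packet is larger than the total size of its tasks by a factor of at most $1+O(1/q)\le2$. In particular, its size is at most $4qn^2$, and each machine has cost at most $(1+O(1/q))\OPT$.

\smallskip\noindent\emph{Splitting into blocks.}
Describe each machine by the vector of the items it holds directly, with an extra coordinate equal to $1$. All entries are below $\Lambda^2$. By~\cite{ES}, we can replace the machines by $m$ copies of at most $2(R+1)\log(4(R+1)\Lambda^2)$ of them without changing the sum. Each packet-forming step is determined by the row it acts on, so there are at most $R$ kinds of steps. Altogether there are at most $\Lambda$ kinds of machines and steps, each used at most $n$ times. The items on the machines, plus the items in packets, minus the packets created, sum to $J$.

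Write each positive multiplicity as $\sum_{i=0}^{h}d_iB^i$ with \emph{all} digits $d_i$ in $\{1,\dots,B\}$. Here $h<I$. Let block $i$ consist of $d_i$ copies of each kind with $h\ge i$. Then~\eqref{eq:plan} holds with equalities, $\mu_i\le\Lambda B$, and the entries of $r_i,g_i,z_i$ are at most $\Lambda\cdot B\cdot\Lambda^2=M$. Define the top of a type in block $i$ as the largest size of a row of that type in which $r_i$, $g_i$ or $z_i$ is nonzero, or $0$ if there is none. Every kind in block $i+1$ also occurs in block $i$, so the tops are nonincreasing.

\smallskip\noindent\emph{Making the blocks standard.}
Fix a block and a type with top $\tau>0$. Items in a packet are smaller than the packet. So either some machine of the block holds an item of size $\tau$, or the block creates a packet of size $\tau$. Call one such machine or packet the \emph{anchor}.

Delete all items and created packets of the low rows; a deleted packet contains only low items. Then add $2M$ items of every low row to the anchor. Their total size is at most $2MR\tau/\Lambda^{10}\le\tau/\Lambda$.

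Next, let $y$ be the histogram of the tasks of $r$ in the window, and increase it to $y^+$ within the window. By Lemma~\ref{lem:hist}(c) with $u=y$, we can attach the new tasks to the old ones. Put each new task on the machine of the task to which it is attached. Do the same for $g$, putting each new task in the packet of the task to which it is attached.

The block is now standard, and its yield has not decreased in any row. Each machine load has grown by a factor of at most $1+6/q+1/\Lambda$. By Proposition~\ref{prop:ptas}, the block has cost at most $(1+O(1/q))\OPT$.

Finally, a created packet of size $c$ contains only items of size at most $c/\Lambda$. If it was formed from tasks, its content is at most $(1-7/q)(1+6/q)c+c/\Lambda$. If it was formed from packets, its content is at most $(1-2/\Lambda)c+c/\Lambda$. Since $\Lambda\ge2q$, both bounds are at most $(1-1/\Lambda)c$. So the block is valid.
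\qed
\end{proof}

The \emph{carry graph} has layers $0,\dots,I$. A vertex in layer $i$ is a pair $(v,j)$ of an integer vector and an integer. They represent the remaining demand and the remaining machines, in units of $B^i$. Layer $0$ contains only $(J,m)$, and layer $I$ contains only $(0,0)$. For $0<i<I$, layer $i$ contains $(v,j)$ if $|j-m/B^i|\le2\Lambda$ and some standard block, with yield $\ell$, satisfies
\begin{equation}\label{eq:carry}
\begin{aligned}
&v_k=0 &&\text{in its rows above the top},\\
&v_k=\bigl\lceil\bigl(J_k-2M(1+B+\dots+B^{i-1})\bigr)/B^i\bigr\rceil &&\text{in its low rows},\\
&|v_k-J_k/B^i+\ell_k/B|\le2 &&\text{in its window rows}.
\end{aligned}
\end{equation}
Let $(v,j)$ lie in layer $i$ and $(v',j')$ in layer $i+1$. They are joined by one arc for each valid standard block with $\ell\ge v-Bv'$ and $\mu\le j-Bj'$. The cost of the arc is the cost of the block.

\begin{proposition}[Main result]\label{prop:main}
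For arbitrary nonnegative coefficients and $0<\varepsilon\le1/2$, Algorithm~\ref{alg:eptas} with a suitable $q=\Theta(1/\varepsilon)$ is a $(1+\varepsilon)$-approximation for \pb and runs in time
\[
2^{O((T/\varepsilon)\log(1/\varepsilon)\log(T/\varepsilon))}+O(n\log n).
\]
The same holds for every machine cost $f$ that satisfies~\eqref{eq:mono} and $f(0)=0$.
\end{proposition}
\begin{proof}
Take any path from layer $0$ to layer $I$. Multiply the inequalities of the arc leaving layer $i$ by $B^i$, and add them over $i$. The sums telescope to~\eqref{eq:plan}, so the path gives a plan. For the approximation ratio, it thus suffices to show that the plan of Lemma~\ref{lem:structure} is a path.

For this plan, put
\[
\rho_i=\Bigl(J-\sum_{h<i}B^h\ell_h\Bigr)\Big/B^i,\qquad j_i=\Bigl(m-\sum_{h<i}B^h\mu_h\Bigr)\Big/B^i .
\]
Since $\sum_hB^h\mu_h=m$, each $j_i$ is an integer and $j_I=0$. Also $\mu_i=j_i-Bj_{i+1}$ and $|j_i-m/B^i|\le2\Lambda$.

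Let $v_i=\lceil\rho_i\rceil$, with two exceptions: $v_I=0$, and for $i>0$ the vector $v_i$ is zero in the rows above the top of block $i-1$. In both exceptions, the blocks $h\ge i$ yield nothing in the row concerned, so $\rho_i\le0$ there by~\eqref{eq:plan}. Hence $v_i\ge\rho_i$ in all rows.

For $0<i<I$, the vector $v_i$ satisfies~\eqref{eq:carry} with block $i-1$. Indeed, a row that is low in this block is low in all earlier blocks, and each of them yields exactly $2M$ in it. In a window row, the blocks $h\le i-2$ change $\rho_i$ by at most $12M/B^2\le1$, and rounding up adds less than $1$. So $(v_i,j_i)$ is a vertex of layer $i$.

Next we check that $\ell_i+Bv_{i+1}\ge v_i$ for $0\le i<I$. The left side is an integer vector and is at least $\ell_i+B\rho_{i+1}=\rho_i$. This settles the rows in which $v_i=\lceil\rho_i\rceil$. Any other row is above the tops of blocks $i-1$ and $i$, and there both sides are zero. So the plan is a path, and Lemma~\ref{lem:plan} gives an allocation of cost at most $(1+O(1/q))\OPT$.

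For the running time, one block gives at most five values of $v_k$ in each of its $O(Tq\log\Lambda)$ window rows, and one value in every other row. There are $I+1\le\Lambda$ layers. So the graph has size $\Lambda^{O(Tq\log q)}$. By Proposition~\ref{prop:ptastime}, its costs and a best path can be computed in time $\Lambda^{O(Tq\log q)}$. The preprocessing and Lemma~\ref{lem:plan} add $O(n\log n)$.

Finally, $\Lambda^{O(Tq\log q)}\le(Tq\log n)^{Y}$ for some $Y=O(Tq\log q)$. Using the standard bound $(\log n)^Y\le Y^{O(Y)}\sqrt n$, we get
\[
(Tq\log n)^Y\le2^{O(Y\log(Tq))}\sqrt n\le2^{O(Tq\log q\log(Tq))}+n .
\]
Substituting $q=\Theta(1/\varepsilon)$ completes the proof.
\qed
\end{proof}

\section{Related Work}

Pascual and Rzadca introduced the side-effects model with the min-sum objective~\cite{PR15}. They studied \pb in~\cite{PR17} and in its journal version~\cite{PR19}; both give a PTAS for a constant number of types. Grouping short tasks of one type into containers, which we do at several scales, is taken from~\cite{PR17}.

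\emph{Schemes for few machine types.}
Suppose we guess, for each set of types, how many machines host exactly that set. Then \pb becomes $T$-dimensional vector scheduling on unrelated machines of $2^T$ kinds. The PTAS of Bonifaci and Wiese~\cite{BW} and the EPTAS of Jansen and Maack~\cite{JM} therefore handle arbitrary coefficients when $T$ is constant. On this route, the guessing alone takes $m^{O(2^T)}$ steps. In Proposition~\ref{prop:main}, the degree of the polynomial is independent of $T$, and the exponent is nearly linear in $T$.

\emph{Makespan minimization.}
Approximation schemes for $P||C_{\max}$ go back to Hochbaum and Shmoys~\cite{HS}. Jansen, Klein and Verschae~\cite{JKV} reached an exponent nearly linear in $1/\varepsilon$ using sparse solutions of the configuration program. Jansen and Rohwedder~\cite{JR} solve integer programs by splitting a solution into balanced halves, and Berndt et al.~\cite{BDJR} combine this with merging jobs. Building a sparse solution by repeated doubling is also a known technique; see, e.g.,~\cite{JKPT}.

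Jansen~\cite{J26} recently obtained the time $2^{O((1/\varepsilon)\log(1/\varepsilon))}+O(n)$ for identical and uniform machines. For $T=1$, this exponent is smaller than ours by a logarithmic factor. His algorithm enforces only the constraints near the largest size in a state and repairs the others using large objects; our windows and anchors play the same role. Recording all counts in our windows exactly would give the exponent $(T/\varepsilon)\log^2(T/\varepsilon)$. Lemma~\ref{lem:hist} and the frozen rows bring it down to the lower bound.

\emph{Lower bounds.}
Chen, Jansen and Zhang~\cite{CJZ} showed that, under ETH, no scheme for $P||C_{\max}$ has an exponent $O((1/\varepsilon)^{1-\delta})$ for a constant $\delta>0$. Bonamy et al.~\cite{BKPSW} brought Lindstr\"om's detecting matrices into ETH reductions, for multicoloring. They also combine grouping with greedy coloring, as we do. Knop, Pilipczuk and Wrochna~\cite{KPW} used such matrices for integer programs with few constraints. Our factor $\log T$ comes from their technique. The factor $(1/\varepsilon)\log(1/\varepsilon)$ comes from the gauges, which make every size of every payload type a separate constraint.

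\section{Conclusion}

Egalitarian colocation with side effects admits an approximation scheme whose number of operations is independent of the coefficients and nearly linear in the number of tasks. Its exponent is $O((T/\varepsilon)\log(1/\varepsilon)\log(T/\varepsilon))$. Under ETH this is optimal up to a constant factor when $1/\varepsilon$ is a regular function of $T$ between $12$ and $T^{1/7}$.

Our lower bound does not cover few types with very high accuracy, and for one type a smaller exponent is known. The exact exponent in that range remains open. The constants in our scheme are large, so we do not propose it as a replacement for the fast heuristics of~\cite{PR17}.

\end{document}
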